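# Averaging Takes Greedy Tree Boosting from Arbitrarily Slow to Nearly Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and iterate averaging have been added to gradient boosting machines (GBMs) in the hope of correcting the short-sightedness of greedy updates under noise. We prove that they can, and that the gain is in the exponent of the statistical rate. We study sparse hierarchical interaction models on $d$ binary features, learned from $n$ noisy samples by boosting greedily grown trees of fixed depth. For every depth $D\ge2$ and every $\epsilon_0>0$, we give a family of quadratic targets on which classical GBM has risk at least $n^{-\epsilon_0}$ in high dimension, at every stopping time. Column subsampling and minimum-gain pruning do not remove this failure. With the same tree learner, primal-averaging GBM attains risk $\mathrm{poly}(k,\log n)\log(nd)/n$ on all weakly hereditary polynomials of degree at most $D$ in $k$ features with generic coefficients. A three-sequence variant is nearly minimax on the hard family, and on generic polynomials, without pruning. Classical boosting erases the main effects that guide its trees to the interactions, and averaging preserves them.

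*Keywords:* gradient boosting, greedy trees, momentum, primal averaging, heredity, minimax rates.

# Chapter 1. Introduction

Gradient boosting repeatedly fits a small regression tree to the current residuals [1, 2]. İlhan [3] argues that this procedure is path-dependent under noise and can end in a poor model. His remedy, SPA-GBM, accumulates trees in an exploratory sequence and computes residuals from a stable, averaged one. He reports improved test error. His analysis, however, concerns training loss with an exact weak learner, a setting in which classical GBM also converges linearly. It leaves the motivating question open: can averaging learn something that classical boosting cannot, however long the latter is run?

The answer depends on how trees are grown. Consider

$$f(x)=a\,x_0+\sum_{j=1}^m u_j\,x_0x_j .$$

A greedy tree sees $x_j$ only after splitting on $x_0$, and it has a reason to split on $x_0$ only while the residual contains the main effect. Each such tree shrinks the main effect, but it shrinks only a few of the $m$ interactions. The main effect therefore reaches the noise level first, and the unfitted interactions become invisible.

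Under sufficiently heavy momentum, the damping sets the decay rate of a coefficient, however often that coefficient is fitted. Main effects and interactions then reach the noise level together.

Our contributions are the following.

1. We prove that SPA-GBM with greedy trees is minimax up to a factor $\mathrm{poly}(k,\log n)$ on weakly hereditary models with generic coefficients (Theorem 1).
2. We show that a weak coupling to a slowly averaged sequence also gives a nearly minimax rate, with no pruning, any fixed learning rate and any fixed column rate below one (Theorem 2).
3. We prove that the rate exponent of classical GBM can be arbitrarily close to zero on targets covered by both results (Theorem 3). The bound holds for all stopping times simultaneously, with the same sample reused in every round.

# Chapter 2. Statistical Rates of Multi-Sequence Gradient Boosting

## 2.1 Background

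### 2.1.1 Gradient Boosting with One, Two and Three Sequences

We use the squared loss. All methods considered have the following form.

> **Algorithm 1.** Set $F_0=G_0=\bar y$. For $t=0,1,\dots$:
> 1. Set $Y_t=(1-\beta)G_t+\beta F_t$.
> 2. Fit a tree $h_t$ to the training residuals $r_t=y-Y_t$.
> 3. Set $G_{t+1}=G_t+\eta h_t$ and $F_{t+1}=(1-c_t)F_t+c_tG_{t+1}$.

Taking $c_t\equiv1$ gives classical GBM with learning rate $\nu=\eta$. Taking $\beta=1$ and $c_t\equiv c$ gives SPA-GBM [3, Algorithm 2]. Taking $0<\beta<1$ gives the three-sequence structure of [3, Algorithm 4], which comes from schedule-free learning [4]. We use that structure with weights $c_t$ that do not decay, as in generalized primal averaging [5].

### 2.1.2 Related Work

**Momentum in boosting.** Biau, Cadre and Rouvière [6] studied accelerated boosting empirically, and Lu et al. [7] proved an accelerated bound on its training loss. For linear base learners, Tiomoko [8] shows that momentum enlarges the family of attainable spectral filters and can improve the limiting accuracy. He also identifies the noise threshold $\sqrt{2\log d/n}$ for componentwise boosting. At learning rate one and over a fixed number of rounds, no signal feature is selected after the first noise feature.

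**Statistics of greedy trees.** Tan, Klusowski and Balasubramanian [9] show that a single deep CART tree learns a generic merged-staircase function of $k$ features from $O(2^k\log d)$ samples. They also show that greedy trees and forests need exponentially many samples when that property fails. Weak heredity, the staircase property of [10], is a special case of it, so our hard targets lie on the easy side of their dichotomy. Ki and Guntuboyina [11] obtain rates for the global optimizer of the XGBoost objective over a different function class, and leave the greedy algorithm open.

**Position of this work.** To our knowledge, this is the first separation of statistical rate exponents between tree boosting with and without momentum. Several ingredients are classical. Underdamped heavy-ball modes share one decay rate [12], and Lemma 2(ii) uses a Christoffel–Darboux identity. The lower bound uses a leave-one-feature-out coupling, related to the couplings in [9], and a change of measure in the spirit of max-information bounds [13]. We do not use the convergence theorem of [3].

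## 2.2 Methods

### 2.2.1 Problem Statement and the Tree Learner

We observe $y_i=f(X_i)+\xi_i$ for $i\le n$. The $X_i$ are uniform on $\{\pm1\}^d$, the $\xi_i$ are standard Gaussian, and all are independent. Put

$$L=\log n\ge4,\qquad \delta=\sqrt{\log(nd)/n}.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population inner product and norm, and add a subscript $n$ for their empirical versions. The risk of $F$ is $\|F-f\|^2$. Features on which $f$ depends are *relevant*.

Fix a depth $D\ge2$, and let $\mathcal P$ be the polynomials of degree at most $D$. Write $w=\sum_Sw_S\chi_S$ with $\chi_S=\prod_{j\in S}x_j$, and let $\|w\|_1=\sum_S|w_S|$. Constants $C$ and $O(\cdot)$ depend only on $D$ unless stated otherwise.

**The tree learner.** In round $t$, each feature enters a mask $M_t$ independently with probability $q$. The tree is grown breadth first by the CART rule. The *score* $s(A,j)$ of splitting a cell $A$ on feature $j$ is the square root of the resulting decrease in the mean squared training error. A cell of depth less than $D$ is split on the best $j\in M_t$ not already on its path, provided $s(A,j)>\tau$. Ties go to the smallest index, and leaves predict mean residuals.

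Thus $q$ and $\tau$ are the usual column-subsampling and minimum-gain parameters [2]. Setting $q=1$ and $\tau=0$ disables them.

Let $g_A=1_A/\|1_A\|$ and $\psi_{A,j}=g_Ax_j$. The constant function and the functions $\psi_{A,j}$ of the splits of a tree are orthonormal. Let $P_t$ be the population projection onto their span in round $t$. Finally, put $N=\sum_{|S|\le D}\langle\xi,\chi_S\rangle_n\chi_S$.

**Lemma 1 (Empirical and population trees).** *Suppose $\delta\le1/C$. With probability at least $1-C/n$, all monomials $\chi$ of degree at most $2D$ satisfy*

$$|\langle1,\chi\rangle_n-\mathbb E\chi|+|\langle\xi,\chi\rangle_n|+|\langle\xi^2,\chi\rangle_n-\mathbb E\chi|\le C\delta. \tag{1}$$

*On this event, let $r=\xi+w$ with $w\in\mathcal P$, and let $h$ be a tree fitted to $r$, with projection $P$. Then*

$$s(A,j)=|\langle r,\psi_{A,j}\rangle_n|+O(\delta^2+\delta\|w\|_n), \tag{2}$$

$$\big|s(A,j)-|\langle w+N,\psi_{A,j}\rangle|\big|+\|h-P(w+N)\|_1\le C(\delta^2+\delta\|w\|_1), \tag{3}$$

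$$\big|s(A,j)-|\langle w,\psi_{A,j}\rangle|\big|+\|h-Pw\|_1\le C\delta(1+\|w\|_1). \tag{4}$$

*Proof.* Bernstein's inequality and a union bound give (1). Centering $x_j$ within $A$ and normalizing empirically gives a function $\hat\psi=(1+O(\delta))\psi_{A,j}+O(\delta)g_A$. We have $s(A,j)=|\langle r,\hat\psi\rangle_n|$ and $h=\langle r,1\rangle_n+\sum\langle r,\hat\psi\rangle_n\hat\psi$, where the sum runs over the splits.

Both $\langle r,\psi_{A,j}\rangle_n$ and $\langle r,g_A\rangle_n$ are $O(\delta+\|w\|_n)$, which gives (2). For (3), use $\|w\|_n\le\|w\|_1$ and $\langle w,\chi\rangle_n=\langle w,\chi\rangle+O(\delta\|w\|_1)$ for monomials $\chi\in\mathcal P$. Each coefficient of $N$ is $O(\delta)$, so (4) follows. ∎

### 2.2.2 Risk Analysis for SPA-GBM

We first describe an ideal noiseless process in which every coefficient is a randomly driven oscillator. We bound these oscillators above and below at a common rate, and then show that the actual trees follow the ideal process.

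#### 2.2.2.1 Setup and Notation

**Assumption 1 (Weak heredity and generic coefficients).** *We have $f=\sum_{S\in\mathcal S}f_S\chi_S$, where $\mathcal S$ consists of nonempty subsets, of size at most $D$, of an unknown set of $k$ features. Each $S\in\mathcal S$ with $|S|\ge2$ contains some $j$ with $S\setminus\{j\}\in\mathcal S$. The coefficients are drawn independently of each other and of the data. They satisfy $|f_S|\le\lambda\le1$ and have densities at most $\kappa/\lambda$, where $\kappa\ge1$.*

Put $w_t=f-F_t$, $\alpha=c\eta$ and $\rho=\sqrt{1-c}$. Eliminating $G_t$ from SPA-GBM gives

$$w_{t+1}=(2-c)w_t-(1-c)w_{t-1}-\alpha h_t,\qquad w_{-1}=w_0. \tag{5}$$

#### 2.2.2.2 Key Lemma

**Lemma 2 (A common decay rate).** *Let $I_t$ be i.i.d. Bernoulli$(\pi)$. Suppose $\eta\le1/2$ and $0<c\le\eta\pi$, and consider*

$$z_{t+1}=(2-c-\alpha I_t)z_t-(1-c)z_{t-1}. \tag{6}$$

*(i) If $z_{s-1},z_s\in[-1,1]$ are deterministic, then $\mathbb Ez_t^2\le16c^{-2}e^{6\alpha(t-s)}\rho^{2(t-s)}$ for $t\ge s$.*

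*(ii) Let $z_{-1}=z_0=1$, fix $(I_t)$, and view $z_t$ as a polynomial in $\alpha$. If $\alpha$ is at distance at least $\Delta$ from all complex roots of $z_t$ and $z_{t+1}$, then either $z_t=1$ or $|z_tz_{t+1}|\ge\Delta\rho^{2t}/(2t+1)$.*

*Proof.* (i) We have $(1-\rho)^2\le c^2/2\le\alpha\pi/2$. Hence $2\cos\varphi=(1+\rho^2-\alpha\pi)/\rho$ defines an angle $\varphi\in(0,\pi/2)$, and

$$\sin^2\varphi\ge1-\cos\varphi\ge\frac{\alpha\pi}{4\rho}\ge \frac{c^2}{4}.$$

The sequence $u_t=\rho^{s-t}z_t$ satisfies

$$u_{t+1}=2\cos\varphi\,u_t-u_{t-1}-(\alpha/\rho)(I_t-\pi)u_t .$$

Without its last term, this recursion preserves $Q_t=u_t^2-2\cos\varphi\,u_tu_{t-1}+u_{t-1}^2$. The last term has conditional mean zero, and $Q_t\ge u_t^2\sin^2\varphi$. Therefore

$$\mathbb E[Q_{t+1}\mid\text{past}]\le Q_t+\alpha^2\pi\rho^{-2}u_t^2\le(1+6\alpha)Q_t.$$

Since $Q_s\le4$, the claim follows.

(ii) Let $W_t=z_{t+1}'z_t-z_{t+1}z_t'$, with derivatives taken in $\alpha$. Differentiating (6) gives $W_t=\rho^2W_{t-1}-I_tz_t^2$, with $W_{-1}=0$. If $I_0=\dots=I_t=0$, then $z_t=1$. Otherwise the first $s$ with $I_s=1$ has $z_s=1$, so $|W_t|\ge\rho^{2t}$. As $\deg z_t\le t$, we have $|z_t'/z_t|\le t/\Delta$. Hence $|W_t|\le(2t+1)|z_tz_{t+1}|/\Delta$. ∎

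#### 2.2.2.3 Main Result

**Theorem 1 (SPA-GBM is nearly minimax).** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Run SPA-GBM with*

$$q=\frac{\varepsilon}{20L^2k^{D+1}},\qquad c=\frac{q^D}{2L},\qquad \eta\ \text{drawn uniformly from }[1/L,2/L].$$

*There is $B=(\kappa kL/\varepsilon)^{C}$ with the following property. Put $\tau=B^5\delta$, and let $T$ be the first $t$ with $\lambda\rho^t<2B\tau$. Then $T\le B$, and with probability at least $1-\varepsilon-C/n$,*

$$\boxed{\ \|F_T-f\|^2\le B^{18}\,\frac{\log(nd)}{n}.\ }$$

*Proof.* If $\tau\ge1$, then $T=0$ and Chebyshev's inequality for $\bar y$ suffices. So assume $\tau<1$. Note that $T\le\bar T:=\lceil L/c\rceil$ and $\alpha\bar T\le3$.

*(i) The ideal process.* Let $U_t$ be the set of relevant features in $M_t$. Let $\bar U_t$ be the union of those $S\in\mathcal S$ that are contained in $U_t$. The probability that $|U_t|>D$ for some $t<\bar T$ is at most $\bar T(kq)^{D+1}\le\varepsilon/5$.

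For each set $S$ of at most $D$ relevant features, put

$$I_S(t)=1\{|U_t|\le D,\ S\subseteq\bar U_t\}.$$

These indicators are i.i.d. in $t$. Their mean is either zero or at least $q^D(1-q)^k\ge q^D/2$. We keep only the sets of positive mean. They include $\emptyset$ and all members of $\mathcal S$, and Lemma 2 applies to each. Let $\phi_S(t)$ solve (6) with indicators $I_S$ and initial values $1,1$. Define

$$w_t^*=\sum_{S\in\mathcal S}f_S\phi_S(t)\chi_S.$$

*(ii) Two-sided bounds.* Each of $B_1,B_2,B$ below is a sufficiently large power of $\kappa kL/\varepsilon$, and each of the next three events fails with probability at most $\varepsilon/5$.

First, apply Lemma 2(i), Markov's inequality and a union bound. For all $S$ and all $t\le\bar T+1$, we get $|\phi_S(t)|\le B_1\rho^t$. On the same event, each solution of (6) started from the values $0,1$ at any time stays bounded by $B_1$ up to time $\bar T+1$.

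Second, given the masks, the polynomials $\phi_S(t)$ have at most $Ck^D\bar T^2$ roots in total, while $\alpha$ is uniform on an interval of length $c/L$. So $\alpha$ is at an inverse polynomial distance from all of them. Lemma 2(ii) and the preceding upper bound give $|\phi_S(t)|\ge\rho^t/B_2$ for $t\le\bar T$.

Third, let $A$ be a cell whose path $V$ consists of fewer than $D$ relevant features, and let $j\notin V$. Then

$$\langle w_t^*,\psi_{A,j}\rangle=\|1_A\|\sum_{S\in\mathcal S:\ j\in S\subseteq V\cup\{j\}}\pm f_S\phi_S(t). \tag{7}$$

The $\phi_S$ are independent of the coefficients. If the sum is nonempty, condition on everything except one of its coefficients. The quantity in (7) then has density at most $C\kappa B_2/(\lambda\rho^t)$. By a union bound, its absolute value is at least $\lambda\rho^t/B$ for all $t\le\bar T$ and all nonempty sums.

We also take $B$ larger than $B_1$, $\bar T+1$, $|\mathcal S|$ and a large constant. Then $\|w^*_t\|_1\le B^2\lambda\rho^t$.

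*(iii) The actual trees.* Work on these events and on (1). We prove by induction that $e_t=w_t-w_t^*$ satisfies $\|e_t\|_1\le CB^4\delta$ for $t\le T$, and that for $t<T$ the tree of round $t$ is the complete partition on $\bar U_t$.

Suppose both statements hold before round $t$. For $s<t$, the projection $P_s$ multiplies $\chi_S$ by $I_S(s)$. The function $\zeta_s=h_s-P_sw_s$ involves only monomials with $S\subseteq\bar U_s$, and $\|\zeta_s\|_1\le CB^2\delta$ by (4). By (5), each coefficient of $e$ solves (6) with forcing given by the corresponding coefficient of $-\alpha\zeta_s$. Also $e_{-1}=e_0=-\bar y=O(B\delta)$. Summing the impulse responses gives $\|e_t\|_1\le CB^4\delta$.

Now let $t<T$. By (4), every score is within $\tau/2$ of $|\langle w^*_t,\psi_{A,j}\rangle|$. Consider a node with path $V\subseteq\bar U_t$. A candidate $j\in M_t$ whose sum in (7) is empty scores at most $\tau/2$. A candidate whose sum is nonempty lies in $\bar U_t$ and scores at least $3\tau/2$.

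If $V=\bar U_t$, the node is therefore not split. Otherwise some $S\in\mathcal S$ is contained in $U_t$ but not in $V$. By heredity, $S$ is reached from $\emptyset$ by adding one feature at a time within $\mathcal S$. The first set of this chain that is not contained in $V$ has exactly one feature outside $V$, and that feature has a nonempty sum. So the node is split on a feature of $\bar U_t$. This completes the induction.

Finally, $\|w_T\|\le B^2\lambda\rho^T+CB^4\delta\le B^9\delta$. ∎

**Remark 1 (Optimality).** Assumption 1 includes $f=f_{\{j\}}x_j$ with $j$ unknown and $\lambda$ a small multiple of $\sqrt{\log d/n}$. On this subclass, the standard Fano bound shows that every estimator has risk $\Omega(\log d/n)$. The minimum-gain rule and a genericity condition also appear in the single-tree upper bound of [9].

### 2.2.3 Risk Analysis for Three Sequences

Theorem 1 uses a small column rate and pruning. With an interpolated evaluation point, neither is needed for the targets below. Here the residual of the slow sequence keeps the shape of $f$ and feeds that shape back to the trees.

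#### 2.2.3.1 Setup and Notation

We consider two spaces $\mathcal V$, each with a finite set $\Phi$ of unit-norm test functions.

- **Full model.** $\mathcal V$ consists of all polynomials of degree at most $D$ in $k$ features, and $\Phi$ consists of all $\psi_{A,j}$ in those features.
- **Star model.** $\mathcal V=\mathrm{span}\{1,x_0,x_0x_1,\dots,x_0x_m\}$ and $k=m+1$. The set $\Phi$ consists of $x_0$, the $x_0x_j$, and the $x_0(x_i\pm x_j)/\sqrt2$ for $1\le i<j\le m$.

**Assumption 2 (Nondegeneracy).** *The target $f\in\mathcal V$ has mean zero and $\|f\|=\lambda\le1$, and $|\langle f,\phi\rangle|\ge\lambda/\kappa$ for all $\phi\in\Phi$.*

The last condition holds with some finite $\kappa$ for almost every $f\in\mathcal V$.

Write $\eta=\nu/(1-\beta)$ and $c_t=(1-\beta)b_t$. Put $w_t=f-Y_t$, $v_t=f-F_t$ and $p_t=w_t-\nu h_t$. Algorithm 1 becomes

$$v_{t+1}=v_t+b_t(p_t-v_t),\qquad w_{t+1}=p_t+\beta b_t(p_t-v_t). \tag{8}$$

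#### 2.2.3.2 Key Lemma

**Lemma 3 (Visible residuals contract).** *Assume (1), $\tau=0$, $\nu\in(0,1]$ and $q\in(0,1)$, and put $\mu=\nu q^D(1-q)^k$. Let $w\in\mathcal P$ and $w^*\in\mathcal V$ satisfy*

$$\min_{\phi\in\Phi}|\langle w^*,\phi\rangle|\ge C\big(\|w-w^*\|+\delta+\delta\|w\|_1\big).$$

*Then the tree fitted to $\xi+w$ has $Pw^*\in\mathcal V$ for every mask. Averaged over the mask, $\mathbb E\|(I-\nu P)w^*\|\le(1-\mu/2)\|w^*\|$.*

*Proof.* Let $U$ be the set of relevant features in the mask, and apply (4). In the full model, each path splits on features of $U$ until it has used them all or has reached depth $D$. In the star model with $0\in U$, the root is $x_0$. Every path then takes the available $x_j$ in decreasing order of $|\langle w^*,x_0x_j\rangle|$. In the star model with $0\notin U$, the function $Pw^*$ is constant.

In each case $Pw^*\in\mathcal V$, and $Pw^*=\sum_{S\subseteq U}w_S^*\chi_S$ whenever $|U|\le D$. Thus

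$$\mathbb E\|Pw^*\|^2\ge\sum_S\Pr(U=S)(w^*_S)^2\ge q^D(1-q)^k\|w^*\|^2.$$

Now use $\|(I-\nu P)w^*\|^2\le\|w^*\|^2-\nu\|Pw^*\|^2$ and Jensen's inequality. ∎

#### 2.2.3.3 Main Result

**Theorem 2 (A slow average suffices).** *Let Assumption 2 hold. Take any $\nu\in(0,1]$ and any $q,\varepsilon\in(0,1)$, and set $\tau=0$ and $\beta=1/L$. Draw the $b_t$ independently and uniformly from $[b,2b]$, where $b=\varepsilon\mu/(C\kappa L)$, and put $\rho_t=\prod_{s<t}(1-b_s)$. There is $B=(\kappa kL/(\varepsilon\mu))^C$ such that the first $T$ with $\lambda\rho_T<B\delta$ satisfies $T\le B$ and, with probability at least $1-\varepsilon-C/n$,*

$$\boxed{\ \|F_T-f\|^2\le9B^2\,\frac{\log(nd)}n.\ }$$

*Proof.* As before, we may assume $B\delta\le1$. Fix data satisfying (1). We have $T\le\bar T:=\lceil L/b\rceil$. The quantities $B_1,B_2$ below are powers of $\kappa kL/(\varepsilon\mu)$, and $B=B_1B_2$.

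*(i) Noise.* Let $(w^*_t,v^*_t)$ start at $(f,f)$ and follow (8) with $p_t^*=(I-\nu P_t)w_t^*$, using the projections of the actual run. One step of this linear recursion multiplies the larger of the two norms by at most $1+4\beta b$, and $(1+4\beta b)^{\bar T}\le C$.

The difference $(w_t-w_t^*,v_t-v_t^*)$ starts at $(-\bar y,-\bar y)$. It follows the same recursion, with an extra term $-\nu(h_t-P_tw_t)$ in $p_t$. Since $w_t$ has $O(k^D+\bar T)$ monomials, we have $\|w_t\|_1\le C(k^D+\bar T)^{1/2}\|w_t\|$. Induction with (4) now shows that, for $t\le\bar T$, both differences and the margin required in Lemma 3 are at most $B_1\delta$.

*(ii) Signal.* Call time $t$ *regular* if

$$\|v_t^*/\rho_t-f\|\le\frac{\lambda}{2\kappa}\qquad\text{and}\qquad\min_{\phi\in\Phi}|\langle w_t^*,\phi\rangle|\ge\frac{\lambda\rho_t}{B_2}. \tag{9}$$

Time $0$ is regular. Let $t^*$ be the smaller of $T$ and the first irregular time. For $t<t^*$, Lemma 3 applies, and inductively $w_t^*,v_t^*\in\mathcal V$.

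Put $R_t=1\{t<t^*\}\|w_t^*\|/(\lambda\rho_t)$. Since $\|v_t^*\|\le2\lambda\rho_t$ at regular times, (8) gives

$$\mathbb ER_{t+1}\le\frac{(1+2b)(1-\mu/2)\mathbb ER_t+4b}{1-2b}\le(1-\mu/4)\mathbb ER_t+8b.$$

Hence $\sum_{t<\bar T}\mathbb ER_t\le CL/\mu$. For $t<t^*$, the increment of $v_t^*/\rho_t$ is $b_tp_t^*/\rho_{t+1}$, which has norm at most $4b\lambda R_t$. By Markov's inequality and the choice of $b$, the first condition in (9) fails at $t^*$ with probability at most $\varepsilon/2$.

For the second condition, write

$$\langle w^*_{t+1},\phi\rangle=(1+\beta b_t)\Big(\langle p_t^*,\phi\rangle-\frac{\beta b_t}{1+\beta b_t}\langle v_t^*,\phi\rangle\Big).$$

At a regular time, $|\langle v_t^*,\phi\rangle|\ge\lambda\rho_t/(2\kappa)$. Given the past and $M_t$, the displayed fraction has density at most $4/(\beta b)$. So the second condition fails at $t^*$ with probability at most $16\kappa\bar T|\Phi|/(\beta bB_2)$, which is at most $\varepsilon/2$ for large $B_2$.

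Thus $T$ is regular with probability at least $1-\varepsilon$. In that case $\|v_T\|\le2\lambda\rho_T+B_1\delta\le3B\delta$. ∎

### 2.2.4 Lower Bound for Classical GBM

The proof has four steps. We locate the score of the best irrelevant feature, and then follow the run until the main effect falls below that score. Next we show that no relevant feature returns before the ensemble has overfitted. Last, we show that the overfitting is permanent.

#### 2.2.4.1 Setup and Notation

**Assumption 3 (Star targets in high dimension).** *Fix $m\ge1$ and $\gamma\in(0,1/2)$. Put $\lambda=n^{-\gamma}$ and*

$$f=\lambda\Big(a\,x_0+\sum_{j=1}^mu_jx_0x_j\Big),$$

*where $a$ is uniform on $[2^{-D-1},2^{-D}]$ and the $u_j$ are uniform on $[1/2,1]$, all independently. The parameters $d,\nu,q,\tau$ are deterministic functions of $n$ with*

$$\log d=n^{o(1)},\qquad q\ge n^{-o(1)},\qquad\tau\ge0,\qquad\nu\le0.99,\qquad\omega:=\sqrt{\frac{\log n}{\log d}}=o(\nu).$$

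Constants may now depend on $D,m,\gamma$. "With high probability" means with probability tending to one. Put

$$\theta=\sqrt{2\log d/n}\asymp\delta,\qquad \bar\theta=\max(\theta,\tau),\qquad w_t=f-F_t.$$

Note that $\omega=n^{-o(1)}$ and that $d$ exceeds every power of $n$. Replacing $F_0=\bar y$ by $F_0=0$ changes no split, and changes each $F_t$ by a constant of size $O(\delta)$. This affects none of the bounds below, so we take $F_0=0$.

We use the restricted isometry theorem for bounded orthonormal systems [14, Theorem 12.31], applied to the monomials in $\mathcal P$. It states that, with high probability,

$$\tfrac12\|w\|^2\le\|w\|_n^2\le2\|w\|^2\quad\text{for all }w\in\mathcal P\text{ with at most }n/(C\log^4d)\text{ monomials}. \tag{10}$$

We work on the events (1) and (10) throughout.

A round is *active* if its root is split. An inactive round changes the residual by a constant, so it changes no score. A round is *early* if fewer than $K=\lceil n^{1-\gamma}\rceil$ active rounds precede it.

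In an early round $w_t$ has $O(K)$ monomials, so $|\langle\xi,w_t\rangle_n|\le C\delta\sqrt K\|w_t\|_n$. The training loss never increases, so $\|w_t\|_n^2\le C\delta\sqrt K\|w_t\|_n+C\lambda^2$. For large $n$ this gives

$$\|w_t\|_n\le n^{-\gamma/3}\quad\text{in early rounds}. \tag{11}$$

At a given node, a feature is *exposed* if it is relevant or has been used in any previous split. Otherwise it is *fresh*.

#### 2.2.4.2 Key Lemmas

**Lemma 4 (Fresh features).** *With high probability, the following hold at every node $A$ of depth less than $D$ in every early round.*

*(a) For each fresh $l$, both $s(A,l)$ and $|\langle\xi,\psi_{A,l}\rangle_n|$ are at most $(1+C\omega^2)\theta$.*

*(b) If $A$ is split, the winning score is at least $(1-C\omega^2)\bar\theta$.*

*(c) If $A$ is split on a fresh $l$, then every monomial $\chi$ of degree less than $D$ in previously exposed features satisfies*

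$$\langle\xi,\chi x_l\rangle_n=\langle\xi,\psi_{A,l}\rangle_n\langle g_A,\chi\rangle+O(\omega\theta).$$

*Proof.* Fix an irrelevant $l$ and delete it from all masks. The resulting run is independent of column $l$, and it agrees with the actual run until $l$ is first chosen. Let $\tilde w_t=w_t-\langle w_t,1\rangle_n$ and $\chi^\perp=\chi-\langle g_A,\chi\rangle g_A$. Over the early rounds of the modified run, the vectors

$$\xi g_A,\qquad\tilde w_tg_A,\qquad\xi(g_A\pm\omega\chi^\perp)$$

take $n^{O(1)}$ values. By Hoeffding's inequality, each such vector $v$ violates

$$|\langle v,x_l\rangle_n|\le(1+C\omega^2)\theta\|v\|_n \tag{12}$$

with probability at most $2d^{-1}n^{-2C}$. For large $C$, (12) therefore holds with high probability for all $l$ and $v$. By (2), (11) and (12), a fresh $l$ has

$$s(A,l)=|\langle\xi,\psi_{A,l}\rangle_n|+o(\omega^2\theta). \tag{13}$$

Since $\|\xi g_A\|_n=1+O(\delta)$, part (a) follows.

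For (b), note that with high probability $|M_t|\ge qd/2$ for all $t<n$. For each such $t$ and each possible cell $A$, fix $n^2$ disjoint blocks of $\lceil d/n^3\rceil$ features of $M_t$ that avoid the path of $A$. Given a design satisfying (1), the variables $\sqrt n\langle\xi,\psi_{A,l}\rangle_n/\|g_A\|_n$ in a block are standard Gaussians with correlations at most $\varrho=C\delta$. By Slepian's inequality, their maximum stochastically dominates

$$\sqrt\varrho\,\Gamma_0+\sqrt{1-\varrho}\,\max_l\Gamma_l,$$

where the $\Gamma$'s are independent standard Gaussians. The Gaussian tail bound gives

$$\Pr\Big(\max_l\Gamma_l\le\sqrt{2\log d-10\log n}\Big)\le e^{-n},\qquad\Pr(\Gamma_0\le-n^{1/8})\le e^{-n^{1/4}/2}.$$

There are $\exp(n^{o(1)})$ blocks in all. With high probability, each of them thus contains an $l$ with $\langle\xi,\psi_{A,l}\rangle_n\ge(1-C\omega^2)\theta$.

At each node of a round $t<K$, some block is entirely fresh. By (13), some available score at that node exceeds $(1-C\omega^2)\theta$. If $\tau$ is below this value, then the first $K$ rounds are active, they are exactly the early rounds, and (b) holds. Otherwise (b) holds because a winning score exceeds $\tau$.

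For (c), part (b) and (13) give $|\langle\xi g_A,x_l\rangle_n|\ge(1-C\omega^2)\theta$. By (1), $\|\xi(g_A\pm\omega\chi^\perp)\|_n^2\le1+\omega^2+O(\delta)$. Applying (12) with the appropriate sign yields $\omega|\langle\xi\chi^\perp,x_l\rangle_n|\le C\omega^2\theta$. ∎

We next define an ideal process $f_t=a_tx_0+\sum_ju_{j,t}x_0x_j$, with $f_0=f$. Call round $t$ a *hit* if $0\in M_t$ and $a_t>\bar\theta$. At a hit, let $E_t$ consist of the $D-1$ indices $j\in M_t\cap\{1,\dots,m\}$ with the largest $u_{j,t}$, or of all such indices if there are fewer. Multiply $a_t$, and $u_{j,t}$ for $j\in E_t$, by $1-\nu$. Other rounds change nothing.

Let $t_0$ be the first time with $a_t\le\bar\theta$. It depends only on the coefficients and the masks. There are $H=O(L/\nu)$ hits, so $t_0\le n^{o(1)}$ with high probability.

Put $\omega'=\sqrt{\omega\nu}$, so that $\omega=o(\omega')$ and $\omega'=o(\nu)$. With probability $1-O(\omega'/\nu)$, the numbers $\log(\lambda a/\bar\theta)$ and $\log(u_i/u_j)$, for $i\ne j$, are at distance at least $\omega'$ from the lattice $\log(1-\nu)\mathbb Z$. Also $u_{j,t}\ge2^{D-1}a_t$ at all times. Hence

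$$|a_t-\bar\theta|\ge\omega'\bar\theta/2\quad(t\le t_0),\qquad|u_{i,t}-u_{j,t}|\ge\omega'\bar\theta\quad(t<t_0,\ i\ne j). \tag{14}$$

For $t\le t_0$, the polynomial $w_t$ has $n^{o(1)}$ monomials. By (10) and (11), it satisfies $\|w_t\|_1\le n^{-\gamma/4}$.

**Lemma 5 (The main effect is erased).** *With high probability, $\langle w_t,x_0x_j\rangle=u_{j,t}+O(\omega\theta)$ for all $t\le t_0$ and $1\le j\le m$. Moreover, let $R=r_{t_0}$, let $Z$ be the set of features exposed before round $t_0$, and put $w'=w_{t_0}-\sum_ju_{j,t_0}x_0x_j$. Then*

$$\max_{j\in Z}|\langle R,x_j\rangle_n|\le(1-\omega'/3)\bar\theta,\qquad\|w'\|_1\le n^{o(1)}\bar\theta. \tag{15}$$

*Proof.* We claim that before time $t_0$, the tree of a hit begins with the complete partition on $\{0\}\cup E_t$, and that every other split is on a fresh feature. We prove this by induction over the nodes.

Under the claim, each irrelevant feature $l$ used so far has a single split function $\psi_l$. Put $z_l=\langle\xi,\psi_l\rangle_n$. The $\psi_l$ are mutually orthogonal, because the later of two features does not occur in the earlier function. They are also orthogonal to all monomials in relevant features.

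With high probability, $N_S=O(\omega\theta)$ for the finitely many sets $S$ of relevant features. For any other monomial $\chi\in\mathcal P$ in exposed features, apply Lemma 4(c) to the feature of $\chi$ that was exposed last. In both cases,

$$\langle N,\chi\rangle=\sum_lz_l\langle\psi_l,\chi\rangle+O(\omega\theta). \tag{16}$$

By (3), $w_{t+1}+N=(I-\nu P_t)(w_t+N)$ up to an error of norm $O(\delta n^{-\gamma/4})$. These errors sum to $o(\omega\theta)$ over $t_0$ rounds. The earlier projections are all diagonal in the orthonormal system just described. Therefore

$$\Big\|w_t-f_t+\nu\sum_{l\text{ used before round }t}z_l\psi_l\Big\|=O(\omega\theta). \tag{17}$$

Let $A$ be the current node and $j$ an exposed candidate. For $l\ne j$ we have $\langle\psi_l,\psi_{A,j}\rangle=0$. Indeed, either $x_l$ does not occur in $\psi_{A,j}$, or $l$ split an ancestor of $A$ and then $\psi_l$ is constant on $A$. Equations (3), (16) and (17) leave three cases.

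- An irrelevant $j$ used in an earlier round scores at most $(1-\nu)\theta+O(\omega\theta)$.
- An irrelevant $j$ used in this round was used on a disjoint cell, and scores $O(\omega\theta)$.
- A relevant $j$ scores $|\langle f_t,\psi_{A,j}\rangle|+O(\omega\theta)$.

By Lemma 4(b), features of the first two kinds are not chosen. If the round is not a hit, then $0\notin M_t$, and all available relevant features score $O(\omega\theta)$. If it is a hit, then $x_0$ wins at the root by (14) and Lemma 4(a). Below the root, $x_j$ scores $\|1_A\|u_{j,t}+O(\omega\theta)$, and $\|1_A\|u_{j,t}\ge\sqrt2\,\bar\theta$. By (14), every path takes the available $x_j$ in the same decreasing order. This proves the claim.

The assertions now follow from (14), (16) and (17), together with $\langle R,x_j\rangle_n=\langle w_{t_0}+N,x_j\rangle+o(\omega\theta)$. ∎

After time $t_0$, the many trees fitted to noise could in principle restore the correlation of the residual with $x_0$. The next lemma excludes this.

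**Lemma 6 (It does not return).** *With high probability, no feature of $Z$ is used in any early round $t\ge t_0$.*

*Proof.* Suppose first that $\tau\ge2\theta$. By (2), (15) and Lemma 4(a), all root scores at time $t_0$ are below $\tau$, so no later round is active. From now on let $\tau<2\theta$. Condition on coefficients and masks for which (14) holds and $t_0\le n^{o(1)}$.

*(i) A reference measure.* Fix a possible value of $Z$. For any $R\in\mathbb R^n$, the *restricted run* starts from residual $R$ in round $t_0$, with $Z$ deleted from all masks. It depends only on $R$ and the columns outside $Z$. Let $J_t$ be the empirically centered sum of its updates before round $t$.

Call $(X,R)$ *bad* if

$$|\langle g_AJ_t,x_j\rangle_n|>n^{\gamma/4-1/2}\|g_AJ_t\|_n$$

for some $j\in Z$ and some node $A$ of a restricted round $t$ that is preceded by fewer than $n$ active ones.

Let $\Pi$ be the projection of $\mathbb R^n$ onto the span of the columns $x_0x_1,\dots,x_0x_m$. Under the reference law $\mathbb Q$, the design $X$ is uniform, and $R$ given $X$ is centered Gaussian with covariance $(I-\Pi)+n\Pi$. Each single column $x_j$ with $j\in Z$ is independent of the joint collection of these products and the columns outside $Z$. Under $\mathbb Q$, it is therefore independent of the restricted run. Hoeffding's inequality gives

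$$\mathbb Q(\text{bad})\le n^{O(1)}\exp(-n^{\gamma/2}/2).$$

*(ii) Change of measure.* Fix the partitions of the first $t_0$ trees. There are $\exp(n^{o(1)})$ choices, and each determines $Z$. Given these partitions and $X$, we have

$$R=\prod_{t<t_0}(I-\nu\hat P_t)\,(f+\xi),$$

where $\hat P_t$ is the empirical projection of round $t$. This affine map of $\xi$ has determinant at least $(1-\nu)^{2^Dt_0}=\exp(-n^{o(1)})$.

Write $|\cdot|$ for the Euclidean norm. On the events (1) and (15), we have $|R|^2\le Cn$ and

$$|(I-\Pi)R|^2\le|\xi+w'|^2\le|\xi|^2+Cn\delta\|w'\|_1+n\|w'\|_1^2\le|\xi|^2+n^{o(1)}.$$

On these events, the standard Gaussian density at $\xi$ is therefore at most $\exp(n^{o(1)})$ times the conditional $\mathbb Q$-density at $R$. Change variables from $\xi$ to $R$ and sum over the partitions. The probability that these events hold and the actual pair $(X,R)$ is bad is at most $\exp(n^{o(1)}-n^{\gamma/2}/2)$, which tends to zero.

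*(iii) Scores.* Suppose that no feature of $Z$ has been used between time $t_0$ and the current node $A$ of an early round. The actual run then agrees with the restricted run. By (11), $\|J_t\|_n\le2n^{-\gamma/3}$. Since the pair is not bad, (2) gives

$$s(A,j)=|\langle R,\psi_{A,j}\rangle_n|+o(\omega\theta)\qquad(j\in Z).$$

Expand $\psi_{A,j}=\|1_A\|\sum_S\pm\chi_Sx_j$ over the subsets $S$ of the path of $A$, and consider $S\ne\emptyset$. Since $w_{t_0}$ involves only features of $Z$, we have $\langle w_{t_0},\chi_Sx_j\rangle_n=O(\delta n^{-\gamma/4})$. The feature of $S$ that was exposed last was first used at a cell whose path avoids $j$. So Lemma 4(c) gives $\langle\xi,\chi_Sx_j\rangle_n=O(\omega\theta)$.

Only $S=\emptyset$ remains, and (15) gives $s(A,j)\le(1-\omega'/3)\bar\theta+O(\omega\theta)$. By Lemma 4(b), $j$ is not chosen. ∎

**Lemma 7 (The ensemble stays sparse).** *With high probability, $\|w_T\|_n\le n^{o(1)}(\|w_T\|+1/n)$ for all $T$ simultaneously.*

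*Proof.* Let $\tilde r_t$ be the centered residual and put $\sigma_t=\|\tilde r_t\|_n$. This sequence is nonincreasing, and $\sigma_0\le2$. A root split with score $s$ lowers $\sigma_t^2$ by at least $\nu s^2$. The root score of $j$ is at least $|\langle\tilde r_t,x_j\rangle_n|$.

Since $d$ exceeds every power of $n$, Hoeffding's inequality and diagonal dominance give $XX^\top\succeq(d/2)I$ with high probability. The average of $\langle\tilde r_t,x_j\rangle_n^2$ over all features is then at least $\sigma_t^2/(2n)$. The mask is nonempty with probability at least $1/2$, and a uniformly chosen member of it is a uniform feature. Given the data and the past, the expected decrease of $\sigma_t^2$ is thus at least $\nu(\sigma_t^2/(4n)-\tau^2)$. It follows that

$$\mathbb E\big[\sigma_t^2\,1\{\sigma_t^2>8n\tau^2\}\mid X,y\big]\le4\big(1-\nu/(8n)\big)^t.$$

A centered tree has supremum norm at most $\sqrt n\,\sigma_t$. By Markov's inequality, the centered trees of the rounds $t\ge nL^2/\nu$ with $\sigma_t^2>8n\tau^2$ have total supremum norm at most $1/n$, with high probability. Among the rounds with $\sigma_t^2\le8n\tau^2$, at most $8n/\nu$ are active.

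Every $w_T$ is therefore within $1/n$, in supremum norm, of a polynomial with $n^{1+o(1)}$ monomials. Split that polynomial into $n^{o(1)}$ pieces with disjoint monomials, apply (10) to each piece, and use the Cauchy–Schwarz inequality. ∎

#### 2.2.4.3 Main Result

**Theorem 3 (Classical GBM is arbitrarily slow).** *Under Assumption 3, with probability tending to one, classical GBM satisfies*

$$\boxed{\ \inf_{T\ge0}\|F_T-f\|^2\ \ge\ n^{-2\gamma-(D-1)/m-o(1)}.\ }$$

*Proof.* Each hit shrinks at most $D-1$ interactions, so some index $j$ is shrunk at most $(D-1)H/m$ times. If $H\ge1$, then $\lambda a(1-\nu)^{H-1}>\theta$. In all cases, $(1-\nu)^H\ge n^{-1/2}$ for large $n$. This index therefore satisfies

$$u_{j,t}\ge\tfrac12n^{-\gamma-(D-1)/(2m)}\qquad(t\le t_0).$$

Also $u_{j,t}\ge a_t\ge\theta/100$, so the error $O(\omega\theta)$ in Lemma 5 is negligible. By Lemma 6, early rounds from $t_0$ onward do not change the coefficient of $x_0x_j$. This proves the bound whenever all rounds before $T$ are early.

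For any other $T$, there have been $K$ early active rounds. By Lemma 4(b), each of them lowered the training loss by at least $\nu\theta^2/2$. Since $\nu\log d\to\infty$,

$$\|\xi+w_T\|_n^2\le\|\xi\|_n^2+C\lambda^2-K\nu\theta^2/2\le\|\xi\|_n^2-n^{-\gamma}.$$

By the Cauchy–Schwarz inequality, $\|w_T\|_n\ge n^{-\gamma}/3$. Lemma 7 now gives $\|w_T\|^2\ge n^{-2\gamma-o(1)}$. ∎

### 2.2.5 The Separation

**Corollary 1.** *Fix $D\ge2$ and $\epsilon_0\in(0,1)$, and let $d=\lceil\exp(\log^5n)\rceil$. Take the target of Assumption 3 with $\gamma=\epsilon_0/4$ and $m\ge4D/\epsilon_0$. With probability tending to one:*

1. *Classical GBM has risk at least $n^{-\epsilon_0}$ at every stopping time. This holds for any prescribed $\nu\in[1/\log n,\,0.99]$, $q\in[n^{-o(1)},1]$ and $\tau\ge0$.*
2. *SPA-GBM reaches risk $(\log n)^{O(1)}/n$ with $(\log n)^{O(1)}$ trees of depth at most $D$.*
3. *The three-sequence method does the same with $\tau=0$, for any fixed $\nu\in(0,1]$ and $q\in(0,1)$.*

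*Proof.* Here $\omega\sim\log^{-2}n=o(\nu)$, so Theorem 3 applies. The target satisfies Assumption 1 with $\kappa=2^{D+1}$. With probability tending to one, it satisfies Assumption 2 for the star model with $\kappa=\log n$. Apply Theorems 1 and 2 with $\varepsilon=1/\log n$. ∎

**Remark 2 (Tuning).** By a union bound, Theorem 3 holds simultaneously over any grid of boundedly many admissible settings $(D,\nu,q,\tau)$, provided $a$ is scaled for the largest depth and that depth is used in the exponent. The proof uses the scaling only through $u_j\ge2^{D-1}a$. So an oracle that picks both the setting and the stopping time does not help.

**Remark 3 (Polynomial dimension).** For fixed $\nu$ and $q$, there is a constant $C$ such that part 1 holds with $d=\lceil n^C\rceil$, with probability at least $0.99$ for all large $n$. Otherwise, a sequence of failures with $C\to\infty$ slowly would contradict Theorem 3. Theorems 1 and 2 hold for all $d$.

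# Chapter 3. Conclusion

With greedily grown trees, the optimization rule determines which features the weak learner can find. On simple hereditary targets, classical boosting removes the main effects before it has fitted the interactions, and its rate exponent can be arbitrarily small. A stable averaged sequence keeps those main effects visible and restores the exponent $1$. This gives a rigorous form to the expectation in [3] that separating exploration from stability improves the model that is learned.

The results assume independent binary features, Gaussian noise and the squared loss. The upper bounds use column subsampling, generic coefficients and parameters that depend on the signal, and their polynomial factors are not optimized. The lower bound treats learning rates that are constant within a run. We make no claim about the size of the effect on benchmark data. Correlated features, the uniform weights $c_t=1/(t+1)$ and the Adam-style targets of [3] remain open.
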